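\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{A Short Justification of the Cluster Construction of Generalized
Multivariate Hawkes Processes with Deterministic Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bielecki, Jakubowski and Niew\k{e}g\l owski construct a generalized
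multivariate Hawkes process on a bounded time interval, generation by
generation, from deterministic kernels whose total masses are bounded in the
time variable. Their main theorem says that the result, up to its explosion
time, has the prescribed compensator. We give a short, self-contained proof of
this theorem, for the same construction and under the same assumptions. It
rests on two facts: deleting an individual does not change the population
before that individual's birth, and the Poisson weights satisfy
$np_n=\lambda p_{n-1}$. No martingales, changes of filtration or theorems about
Poisson processes are used.

\bigskip
\noindent{\small{\bf Mathematics Subject Classification}: 60G55, 60J80.}
\end{abstract}

\tableofcontents

\section{Introduction}

The self-exciting point processes of Hawkes \cite{Haw} can be described in two
ways. In the first, each event raises the intensity of later events. In the
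second, which Hawkes and Oakes \cite{HO} gave for the stationary univariate
process, the events are the births in a branching population with immigration.
The first description runs forward in time and the second runs through the
generations, so their agreement needs a proof.

Bielecki, Jakubowski and Niew\k{e}g\l owski \cite{BJN} introduced generalized
multivariate Hawkes processes (GMHPs), whose coordinates may have simultaneous
events. They built a branching population from an array of uniform random
variables and proved that, up to explosion, it is a GMHP with the prescribed
kernel. This is Theorem~4.8 in \cite{BJN}; see also \cite{BJN2}. Their proof
shows that the children of an individual form a conditionally Poisson random
measure, that each generation is a doubly stochastic Poisson process, and that
the filtration of the first $k$ generations is immersed in that of the first
$k+1$. It then adds local martingales and passes to the limit.

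In this paper we replace all these steps by one computation,
Proposition~\ref{prop:key}. We fix all the random input except the part that
produces the children of a single individual. A predictable function,
evaluated at the birth of a child, sees neither that child nor its descendants,
so the child can be integrated out. A sum over the individuals then gives the
compensator.

The closest other proof known to us is that of Chevallier, C\'aceres, Doumic and
Reynaud-Bouret \cite[Appendix B.3.1]{CCDR}, for unmarked processes with a
convolution kernel. They realize the population in disjoint random strips of a
planar Poisson process and apply the thinning theorem for stochastic
intensities. Here neither a second realization nor that theorem is needed. We do
not even need to know that the children of an individual form a Poisson process.
Aigner and Chavez-Demoulin \cite{AC} give a hazard rate argument for a different
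construction, in which all clocks are redrawn after every event.

The use of symmetry and of $np_n=\lambda p_{n-1}$ is borrowed from the standard
proof of Mecke's equation \cite{Mec}, \cite[Chapter 4]{LP}. It is well known
that for predictable integrands this equation gives the compensator of a Poisson
process (see e.g.\ \cite{LP2}), and it has been applied to Hawkes processes
defined by thinning in \cite{HRR}. Our contribution is the observation that the
same calculation, made for one parent at a time inside the whole population,
justifies the cluster construction.

As in \cite{BJN}, the construction concerns linear processes with no events
before time $0$, a finite horizon $T$, and deterministic kernels that satisfy
the bounds \eqref{eq:bounds}. We assume no stability or moment condition, and
explosion is allowed. The mark space may be any Borel space.

Section~\ref{sec:def} contains the definitions and a standard description of
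predictable functions. In Section~\ref{sec:constr} we recall the construction
and prove the main result, Theorem~\ref{thm:main}. The Appendix, which that
proof does not use, gives the classical argument that a Hawkes kernel determines
exactly one law.

\section{Generalized Hawkes processes}\label{sec:def}

\subsection{Definition}

Let $\cX$ be a non-empty Borel space, which we identify with a Borel subset of
$\mathbb{R}$. A \emph{configuration} is a finite or countable sum $h$ of Dirac
measures on $(0,\infty)\times\cX$. We write $|h|$ for its total mass, and
$h_{<t}$ and $h_{\le t}$ for its restrictions to $(0,t)\times\cX$ and
$(0,t]\times\cX$. The set of configurations carries the $\sigma$-field generated
by the maps $h\mapsto h(C)$. A \emph{test function} is a measurable function
$g(t,x,h)\in[0,\infty]$ of a time, a mark and a configuration.

A \emph{marked point process} on $(\Omega,\cF,\bP)$ is a random sequence
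$N=((T_n,X_n))_{n\ge1}$, where the times $T_n\in(0,\infty]$ are non-decreasing,
and strictly increasing as long as they are finite. The mark $X_n$ lies in $\cX$
if $T_n<\infty$, and equals an extra point $\partial$ otherwise. The explosion
time is $T_\infty=\lim_nT_n$. We identify $N$ with the configuration
$\sum_{n:\,T_n<\infty}\delta_{(T_n,X_n)}$.

The natural filtration $\bF^N$ consists of the completions $\cF^N_t$ of
$\sigma(N_{\le t})$.\footnote{In \cite{BJN} only counts of rectangles are used
as generators. This gives the same filtration, since $\{T_n\le t,\,X_n\in B\}$
is the union, over $0\le q<r\le t$ in $\mathbb{Q}\cup\{t\}$, of the events
$\{|N_{\le q}|=n-1,\ |N_{\le r}|=n,\ N((q,r]\times B)=1\}$.}
A function on $\Omega\times(0,\infty)\times\cX$ is \emph{predictable} if it is
measurable for the $\sigma$-field generated by the sets
\begin{equation}\label{eq:gen}
A\times(r,u]\times B,\qquad 0\le r<u,\quad A\in\cF^N_r,\quad
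B\subset\cX\text{ Borel}.
\end{equation}
Given kernels $\eta(t,dx)$ and $f(t,s,y,dx)$, with $f=0$ for $s\ge t$, we put
\begin{equation}\label{eq:kappa}
K(t,h,dx)=\eta(t,dx)+\int f(t,s,y,dx)\,h(ds,dy),\qquad
\kappa(t,dx)=K(t,N_{<t},dx).
\end{equation}

\begin{definition}[\cite{BJN}]\label{def:hawkes}
A marked point process $N$ is a \emph{generalized Hawkes process} with
\emph{Hawkes kernel} $\kappa$ if
$\nu(dt,dx)=\ind{t<T_\infty}\kappa(t,dx)\,dt$ is its $\bF^N$-compensator. This
means that $\nu$ is predictable and that, for every predictable $F\ge0$,
\begin{equation}\label{eq:comp}
\bE\int F(t,x)\,N(dt,dx)=\bE\int F(t,x)\,\nu(dt,dx).
\end{equation}
It is a \emph{generalized multivariate Hawkes process} if $\cX$ is the space
\[
E^\Delta=\prod_{i=1}^d\big(E_i\cup\{\Delta\}\big)\setminus
\{(\Delta,\dots,\Delta)\},
\]
where $E_1,\dots,E_d$ are Borel spaces and the symbol $\Delta$ marks a
coordinate that has no event.
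\end{definition}

\subsection{Predictable functions}

The following standard fact says that the predictable functions are the
functions of the strict past.

\begin{lemma}\label{lem:pred}
If $g$ is a test function, then $g(t,x,N_{<t})$ is predictable. Conversely, for
every predictable $F\ge0$ there is a test function $g$ such that, almost surely,
$F(t,x)=g(t,x,N_{<t})$ for all $(t,x)$.
\end{lemma}

\begin{proof}
Each process $t\mapsto N_{<t}(C)$ is adapted and left-continuous, which gives
the first assertion. For the second, the sets whose indicators have the stated
form make up a $\sigma$-field. It contains the sets \eqref{eq:gen}, because
$\mathbf{1}_A$ is almost surely a measurable function of $N_{\le r}$, and
$N_{\le r}=(N_{<t})_{\le r}$ for $t>r$. Finally, $F$ is a countable sum of
non-negative multiples of predictable indicators.
\end{proof}

\section{Construction of a generalized Hawkes process with deterministic
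kernels}\label{sec:constr}

Fix $T>0$. Throughout this section $\eta$ and $f$ are deterministic kernels that
vanish for $t>T$, and
\begin{equation}\label{eq:bounds}
\eta(t,\cX)\le\widehat\eta,\qquad f(t,s,y,\cX)\le\widehat f(s,y),\qquad
0\le s\le t\le T,\quad y\in\cX,
\end{equation}
for a constant $\widehat\eta\in(0,\infty)$ and a measurable function
$\widehat f$ with values in $(0,\infty)$. These are the assumptions of
\cite[Section 4]{BJN}.

\subsection{Description of the construction}

We call a point $(s,y)$ an \emph{individual} born at time $s$ with mark $y$. To
treat immigrants as children, we add a \emph{root} $(0,o)$, where $o\notin\cX$,
and put $f(t,0,o,dx)=\eta(t,dx)$ and $\widehat f(0,o)=\widehat\eta$.

\medskip
\noindent\textbf{Step 1: the random input.}
A \emph{block} is a family $\xi=(Z,(U_i,V_i,W_i)_{i\ge1})$ of independent random
variables, uniform on $(0,1]$. Take independent blocks $\xi^{k,j}$ for $k\ge0$
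and $j\ge1$. Choose measurable functions $D$ and $G$, with values in
$\{0,1,\dots\}$ and $\cX$, such that $D(\lambda,Z)$ is Poisson with mean
$\lambda$, and $G(t,s,y,W_1)$ has law $f(t,s,y,\cdot)/f(t,s,y,\cX)$ whenever the
denominator is positive.\footnote{For every probability kernel $Q$ into a Borel
space there is a measurable $G$ such that $G(a,W_1)$ has law $Q(a,\cdot)$ for
all $a$; see \cite[Lemma 3.22]{Kal}. Our proof applies to any choice of $D$ and
$G$.}

\medskip
\noindent\textbf{Step 2: the children of one individual.}
An individual born at time $T$ has no children. Given an individual $(s,y)$ with
$s<T$ and a block $\xi$, put
\begin{gather*}
\lambda=(T-s)\widehat f(s,y),\qquad P=D(\lambda,Z),\\
\tau_i=s+(T-s)U_i,\qquad \chi_i=G(\tau_i,s,y,W_i),\qquad
I_i=\ind{\widehat f(s,y)V_i\le f(\tau_i,s,y,\cX)}.
\end{gather*}
The points $(\tau_i,\chi_i)$ are the \emph{candidates}, and the \emph{children}
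are the atoms of $\sum_{i=1}^PI_i\,\delta_{(\tau_i,\chi_i)}$. There are finitely
many children, all born strictly after $s$. Integration over $V_i$, $W_i$ and
$U_i$ gives, for measurable $\varphi\ge0$,
\begin{equation}\label{eq:one}
\bE\big[I_i\,\varphi(\tau_i,\chi_i)\big]
=\frac1\lambda\int_s^T\!\!\int_\cX\varphi(t,x)\,f(t,s,y,dx)\,dt.
\end{equation}

\medskip
\noindent\textbf{Step 3: the generations.}
Let $N^{-1}$ consist of the root. For $k\ge0$, list the finitely many
individuals of $N^{k-1}$ in order of birth. Ties are ordered by mark and
multiple atoms are repeated, so the list depends only on the measure $N^{k-1}$.
Let $N^k_j$ be the configuration of children of the $j$-th individual, produced
from the block $\xi^{k,j}$, with $N^k_j=0$ if there is no such individual. Put
$N^k=\sum_jN^k_j$.

\medskip
\noindent\textbf{Step 4: the process.}
Put
\begin{equation}\label{eq:N}
H=\sum_{k\ge0}N^k,\qquad T_n=\inf\{t>0:|H_{\le t}|\ge n\},\qquad
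T_\infty=\lim_nT_n,\qquad N=H_{<T_\infty}.
\end{equation}

\begin{remark}
This is the construction of \cite[Section 4.1]{BJN}, with the same array and the
same allocation of blocks. There $H$ is called $H^\infty$, and $G$ is called
$G_1$ for the root and $G_2$ otherwise. We have only added a rule for ties,
which have probability zero by Lemma~\ref{lem:mpp}. Every object is obtained
from the array by countably many measurable operations. Integrals against $H$
are countable sums and all our integrands are non-negative, so Tonelli's theorem
applies throughout.
\end{remark}

\subsection{Justification of the construction}

We begin with an identity for the whole population $H$, whether or not it
explodes.

\begin{proposition}\label{prop:key}
For every test function $g$,
\begin{equation}\label{eq:key}
\bE\int g(t,x,H_{<t})\,H(dt,dx)
=\bE\int_0^T\!\!\int_\cX g(t,x,H_{<t})\,K(t,H_{<t},dx)\,dt.
\end{equation}
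\end{proposition}

\begin{proof}
Fix $k\ge0$ and $j\ge1$, and let $(s,y)$ be the $j$-th individual of $N^{k-1}$.
It suffices to prove
\begin{equation}\label{eq:parent}
\bE\int g(t,x,H_{<t})\,N^k_j(dt,dx)
=\bE\int_s^T\!\!\int_\cX g(t,x,H_{<t})\,f(t,s,y,dx)\,dt,
\end{equation}
where the integral on the right is read as $0$ if there is no such individual.
Indeed, as $(k,j)$ varies, $(s,y)$ runs through the root and the individuals of
$H$, so the sum of these identities is \eqref{eq:key}.

Since the blocks are independent, we may fix the values of all of them except
$\xi^{k,j}$, and take expectations over that block only. Then $(s,y)$ is fixed.
We may assume that it exists and that $s<T$, as otherwise both sides vanish. We
use the notation of Step~2 for this individual and this block.

Let $H^{(n)}$ be the population obtained when this individual's number of
candidates $P$ is replaced by $n$, and all other rules are kept. Then $H^{(n)}$
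is a symmetric function of the triples $(U_i,V_i,W_i)$, $i\le n$. Also
$H=H^{(P)}$, and $P$ is independent of the triples. We claim that
\begin{equation}\label{eq:past}
H^{(n)}_{<\tau_n}=H^{(n-1)}_{<\tau_n},\qquad n\ge1.
\end{equation}
Up to generation $k$ the two populations differ at most by the point
$(\tau_n,\chi_n)$. Suppose that they agree before time $\tau_n$ in some
generation $m\ge k$. Its members born before $\tau_n$ head both lists in the
same order, so they receive the same blocks and have the same children. Its
other members have no children before $\tau_n$. Hence the populations agree
before $\tau_n$ in generation $m+1$, and \eqref{eq:past} follows by induction.

We now use symmetry, then \eqref{eq:past}, and then \eqref{eq:one} for the
$n$-th triple, which is independent of $H^{(n-1)}$:
\begin{align*}
\bE\sum_{i=1}^nI_i\,g\big(\tau_i,\chi_i,H^{(n)}_{<\tau_i}\big)
&=n\,\bE\Big[I_n\,g\big(\tau_n,\chi_n,H^{(n)}_{<\tau_n}\big)\Big]\\
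&=n\,\bE\Big[I_n\,g\big(\tau_n,\chi_n,H^{(n-1)}_{<\tau_n}\big)\Big]\\
&=\frac n\lambda\,\bE\int_s^T\!\!\int_\cX
g\big(t,x,H^{(n-1)}_{<t}\big)\,f(t,s,y,dx)\,dt.
\end{align*}
Multiply by $p_n=\bP(P=n)=e^{-\lambda}\lambda^n/n!$ and sum over $n\ge1$. Since
$np_n/\lambda=p_{n-1}$, the result is \eqref{eq:parent}.
\end{proof}

Next we check that the individuals born before $T_\infty$ can be enumerated in
order of birth.

\begin{lemma}\label{lem:mpp}
Almost surely, no two individuals have the same birth time, $N$ is a marked
point process with event times $T_n$, and for every $t\in(0,\infty)$
\begin{equation}\label{eq:finite}
t<T_\infty\iff|H_{<t}|<\infty\iff|N_{<t}|<\infty.
\end{equation}
\end{lemma}

\begin{proof}
Consider candidates with distinct labels $(k,j,i)$ and $(k',j',i')$, where
$k\ge k'$. As a function of $U^{k,j}_i$ alone, the time of the first is strictly
increasing, while the time of the second and the existence of both are
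unaffected. So almost surely all birth times are distinct.

On this event, start from the root and repeatedly pick the earliest unpicked
child of the root or of an individual already picked. At each stage there are
finitely many such children, and every other unpicked individual descends from
one of them and so is born later. Thus the $n$-th pick is the $n$-th earliest
individual of $H$, and its birth time is $T_n$. If the procedure stops, it has
exhausted $H$ and $T_\infty=\infty$. Otherwise $0<T_1<T_2<\dots<T_\infty$, and
the individuals that are never picked are born at or after $T_\infty$. In both
cases $N$ consists of the picked individuals and \eqref{eq:finite} holds.
\end{proof}

We discard the exceptional null event. Taking $\cX=E^\Delta$ in the next theorem
gives Theorem~4.8 of \cite{BJN}.

\begin{theorem}\label{thm:main}
Let $\cX$ be a Borel space, and let $\eta$ and $f$ be deterministic kernels that
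vanish for $t>T$ and satisfy \eqref{eq:bounds}. Then the process $N$ in
\eqref{eq:N} is a generalized Hawkes process, in its natural filtration, with
Hawkes kernel
\[
\kappa(t,dx)=\eta(t,dx)+\int_{(0,t)\times\cX}f(t,s,y,dx)\,N(ds,dy).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:bounds},
$\kappa(t,\cX)\le\widehat\eta+\sum_{T_n<t}\widehat f(T_n,X_n)$, which is locally
bounded on $[0,T_\infty)$. By \eqref{eq:finite}, the time density of $\nu$ is
$\ind{|N_{<t}|<\infty}K(t,N_{<t},dx)$. This kernel is predictable by
Lemma~\ref{lem:pred}, and hence so is $\nu$.

Let $F\ge0$ be predictable, and take $g$ from Lemma~\ref{lem:pred}. For
$t<T_\infty$ we have $H_{<t}=N_{<t}$. So \eqref{eq:finite} gives, almost surely
and for all $(t,x)$,
\[
g(t,x,H_{<t})\,\ind{|H_{<t}|<\infty}=F(t,x)\,\ind{t<T_\infty}.
\]
Therefore \eqref{eq:key}, applied to the test function
$g(t,x,h)\ind{|h|<\infty}$, is exactly \eqref{eq:comp}.
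\end{proof}

\section{Appendix}

For completeness we prove that a Hawkes kernel determines exactly one law. This
is Theorem~2.5 of \cite{BJN}, which is deduced there from \cite{LB}. The
argument below is that of Jacod \cite{Jac}, specialized to absolutely continuous
compensators, and we claim no novelty for it.

Let $\Omega$ be the space of all paths $((t_n,x_n))_{n\ge1}$ of marked point
processes, with the $\sigma$-field generated by the coordinates, and let $N$ be
the identity map. Here $\eta$ and $f$ may depend on $\omega$, and there is no
finite horizon.

\begin{proposition}\label{prop:law}
Suppose that the kernel $\ind{t<T_\infty}\kappa(t,dx)$ is predictable for the
uncompleted natural filtration, and that
$\int_0^t\kappa(\omega,u,\cX)\,du<\infty$ whenever $t<T_\infty(\omega)$. Then
there is exactly one probability measure on $\Omega$ under which $N$ is a
generalized Hawkes process with Hawkes kernel $\kappa$.
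\end{proposition}

\begin{proof}
Put $T_0=0$, and let $\omega^n$ be $\omega$ with all points after the $n$-th
erased. For the uncompleted filtration, Lemma~\ref{lem:pred} holds with no
exceptional set. Hence $\kappa(\omega,t,\cdot)=\kappa(\omega^n,t,\cdot)$ when
$T_n<t\le T_{n+1}$, that is, when $|N_{<t}|=n$. Define
\[
\mu_n(dt,dx)=\ind{t>T_n}\kappa(\omega^n,t,dx)\,dt,\qquad
\Lambda_n(t)=\mu_n((0,t]\times\cX).
\]
Since $\omega^n$ does not explode, $\Lambda_n(t)$ is finite for finite $t$. Use
Lemma~\ref{lem:pred} and split $g$ according to the value of $|h|$. This shows
that \eqref{eq:comp} is equivalent to
\[
\bE\big[g(T_{n+1},X_{n+1},\omega^n);\,T_{n+1}<\infty\big]
=\bE\int g(t,x,\omega^n)\,\ind{t\le T_{n+1}}\,\mu_n(dt,dx)
\]
for all $n\ge0$ and all test functions $g$. Let $R_n$ be the conditional law of
$(T_{n+1},X_{n+1})$ given $\omega^n$, and let $S_n(t)$ be the mass it gives to
times in $[t,\infty]$. The last condition says that, almost surely,
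\begin{equation}\label{eq:hazard}
R_n(dt,dx)=S_n(t)\,\mu_n(dt,dx)\quad\text{on }(0,\infty)\times\cX.
\end{equation}
This forces $S_n(t)=1-\int_0^tS_n\,d\Lambda_n$, so $S_n=e^{-\Lambda_n}$ and
\[
R_n(dt,dx)=e^{-\Lambda_n(t)}\mu_n(dt,dx)
+e^{-\Lambda_n(\infty)}\delta_{(\infty,\partial)}(dt,dx).
\]
Conversely, this probability kernel satisfies \eqref{eq:hazard}. By the Ionescu
Tulcea theorem \cite[Theorem 6.17]{Kal}, there is exactly one law of an infinite
sequence with prescribed kernels for each term given the preceding ones. For the
kernels $R_n$ this law is carried by $\Omega$.
\end{proof}

By Lemma~\ref{lem:pred}, for deterministic kernels \eqref{eq:comp} is a property
of the law of $N$. So every generalized Hawkes process with the kernels of
Theorem~\ref{thm:main} has the law of the process \eqref{eq:N}.

\begin{thebibliography}{99}

\bibitem{AC}
M.~Aigner and V.~Chavez-Demoulin.
A competing risks interpretation of Hawkes processes.
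arXiv:2011.14650.

\bibitem{BJN}
T.~R. Bielecki, J.~Jakubowski and M.~Niew\k{e}g\l owski.
Generalized multivariate Hawkes processes.
arXiv:2004.13834, 2020.

\bibitem{BJN2}
T.~R. Bielecki, J.~Jakubowski and M.~Niew\k{e}g\l owski.
Construction and simulation of generalized multivariate Hawkes processes.
\emph{Methodol. Comput. Appl. Probab.}, 24(4):2865--2896, 2022.

\bibitem{CCDR}
J.~Chevallier, M.~J. C\'aceres, M.~Doumic and P.~Reynaud-Bouret.
Microscopic approach of a time elapsed neural model.
\emph{Math. Models Methods Appl. Sci.}, 25(14):2669--2719, 2015.
arXiv:1506.02361.

\bibitem{Haw}
A.~G. Hawkes.
Spectra of some self-exciting and mutually exciting point processes.
\emph{Biometrika}, 58:83--90, 1971.

\bibitem{HO}
A.~G. Hawkes and D.~Oakes.
A cluster process representation of a self-exciting process.
\emph{J. Appl. Probab.}, 11(3):493--503, 1974.

\bibitem{HRR}
C.~Hillairet, A.~R\'eveillac and M.~Rosenbaum.
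An expansion formula for Hawkes processes and application to cyber-insurance
derivatives. arXiv:2104.01579.

\bibitem{Jac}
J.~Jacod.
Multivariate point processes: predictable projection, Radon--Nikodym
derivatives, representation of martingales.
\emph{Z. Wahrsch. Verw. Gebiete}, 31:235--253, 1975.

\bibitem{Kal}
O.~Kallenberg.
\emph{Foundations of Modern Probability}. Second edition, Springer, 2002.

\bibitem{LB}
G.~Last and A.~Brandt.
\emph{Marked Point Processes on the Real Line: The Dynamic Approach}.
Springer, 1995.

\bibitem{LP2}
G.~Last and M.~Penrose.
Martingale representation for Poisson processes with applications to minimal
variance hedging. \emph{Stochastic Process. Appl.}, 121:1588--1606, 2011.

\bibitem{LP}
G.~Last and M.~Penrose.
\emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{Mec}
J.~Mecke.
Station\"are zuf\"allige Ma{\ss}e auf lokalkompakten Abelschen Gruppen.
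\emph{Z. Wahrsch. Verw. Gebiete}, 9:36--58, 1967.

\end{thebibliography}
\end{document}
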